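# ALTERNATING DIRECTION IMPLICIT PARAMETERS FOR ALMOST COMMUTING POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of optimal parameters for the alternating direction implicit (ADI) method assumes that the matrices in $(H+V)u=b$ commute. We determine how far this assumption can be relaxed for Hermitian matrices with spectra in $[\alpha,\beta]$, where $\alpha>0$ and $\kappa=\beta/\alpha\ge2$. If $\|HV-VH\|\le\delta$, then, asymptotically and in the worst case, the best method built from shifted solves, multiplications and linear combinations needs
$$\log\kappa+\min\{\kappa^{1/2},(\delta/\alpha^2)^{1/4}\}$$
solves and multiplications per digit, up to absolute constant factors. An explicit ADI cycle attains this bound if also $HV+VH\ge-\delta I$, and otherwise attains it up to a factor $(\log(2+\log\kappa))^{1/4}$. Chebyshev acceleration removes this factor. The cycle is based on a rational function of degree two whose factors are applied in an unusual order. In the customary order the same factors can diverge.

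**Key words.** optimal ADI parameters, almost commuting matrices, lower bounds, rational Zolotarev problem

**AMS(MOS) subject classifications.** 65F10, 15A27

## 1. Introduction.

The ADI method of Peaceman and Rachford solves a linear system
$$Au=b,\qquad A=H+V,\tag{1.1}$$
for which shifted systems with $H$ or $V$ alone are cheap. It is composed of the halfsteps
$$\mathsf H[\varphi]:\ (H+\varphi)u^{\rm new}=(\varphi-V)u+b,\qquad \mathsf V[\varphi]:\ (V+\varphi)u^{\rm new}=(\varphi-H)u+b.\tag{1.2}$$
Scalars stand for multiples of the identity. A *cycle* is a finite sequence of halfsteps, and $T$ denotes the matrix by which it multiplies the error. The usual cycle consists of $l$ steps $\mathsf H[\varphi_j],\mathsf V[-\psi_j]$. If $HV=VH$, $\sigma(V)\subseteq E$ and $\sigma(-H)\subseteq F$, its spectral radius satisfies
$$\rho(T)\le\frac{\max_E|r|}{\min_F|r|},\qquad r(z)=\prod_{j=1}^l\frac{z-\varphi_j}{z-\psi_j}.\tag{1.3}$$

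Minimizing this quotient is the *rational Zolotarev problem*. Starke [8] studied it for intervals and rectangles and observed that degree two already gives much of the gain available from high degrees. More recent bounds and algorithms are given in [7] and [9].

Suppose from now on that $H$ and $V$ are Hermitian with
$$0<\alpha\le H,V\le\beta,\qquad \kappa=\beta/\alpha\ge2.\tag{1.4}$$
For commuting matrices the Zolotarev parameters need $O(\log\kappa)$ steps per digit. A single parameter needs $O(\kappa^{1/2})$, whether or not the matrices commute. It is remarked in [8, §2] that (1.3) remains valid for symmetric matrices that do not commute. This is correct for $l=1$, but not for longer cycles.

The noncommutative case has a long history; see [3]. Pearcy [6] proved convergence for suitable long monotone cycles. Widlund [11] obtained fast convergence for certain nonseparable difference operators, using the smoothness of their coefficients. For general pairs, a construction of Arjevani and Shamir [1] shows that the order $\kappa^{1/2}$ cannot be improved. Kachkovskiy and Safarov [5] proved that every Hermitian pair lies within $O(\|HV-VH\|^{1/2})$ of a commuting Hermitian pair. This suggests a preconditioner, but solves with the commuting pair are not available in (1.2). We know of no earlier result that determines the attainable rate as a function of the norm of the commutator.

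Our purpose is to determine this rate. Let $\mathcal K(\delta)$ be the class of pairs of any order that satisfy (1.4) and
$$\|\Gamma\|\le\delta,\qquad \Gamma=HV-VH,$$
in the spectral norm. Let $\mathcal K^+(\delta)$ be the subclass in which also $HV+VH\ge-\delta$. For $\delta=0$ both consist of all commuting pairs satisfying (1.4). Put
$$\Psi=\log\kappa+\min\{\kappa^{1/2},(\delta/\alpha^2)^{1/4}\}.\tag{1.5}$$

We show that on either class the optimal cost of a relative error $\eta$ has order $\Psi\log(1/\eta)$ as $\eta\to0$, among methods built from shifted solves, multiplications and linear combinations. Thus the logarithmic cost of the commutative theory survives precisely when $\delta=O(\alpha^2\log^4\kappa)$. An unbounded gain over a single parameter is possible precisely when $\kappa\to\infty$ and $\delta=o(\beta^2)$.

In §2 we prove the lower bound by adapting two known kinds of examples. It applies a fortiori to every rectangle that contains $[\alpha,\beta]$. The main work is in §3, where we construct a plain ADI cycle that attains the bound on $\mathcal K^+(\delta)$ and loses at most a factor $(\log(2+\log\kappa))^{1/4}$ on $\mathcal K(\delta)$. In §4 we remove this factor by Chebyshev acceleration. Finally, §5 shows why the order of the halfsteps matters.

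Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $x\lesssim y$ means $x\le Cy$. In all proofs we scale the matrices so that $\alpha=1$.

## 2. A lower bound.

We say that $\hat u$ is *computable in $m$ operations* if $\hat u\in U_m$, where
$$U_0=\operatorname{span}\{b\},\qquad U_j=U_{j-1}+\operatorname{span}\{G_jz_j\},\quad z_j\in U_{j-1},$$
and each $G_j$ is one of $H$, $V$, $(H+\varphi_j)^{-1}$, $(V+\varphi_j)^{-1}$ with $\varphi_j\in\mathbb C$. All choices may depend on $H$, $V$ and $b$. This covers ADI started from zero, with adaptive parameters and with Krylov acceleration. A halfstep costs two operations.

**THEOREM 2.1.** *For all $\kappa\ge2$, $\delta\ge0$ and $m\ge0$ there are a pair in $\mathcal K^+(\delta)$ and a vector $b\ne0$ such that every $\hat u$ computable in $m$ operations satisfies*
$$\|u-\hat u\|\ge c\,e^{-Cm/\Psi}\|u\|.\tag{2.1}$$

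*Proof.* Suppose first that $\log\kappa\ge\Psi/2$. We use the familiar connection between ADI and low-rank approximation of Cauchy matrices (cf. [2]). Let
$$n=2m+2,\qquad h=\frac{\log\kappa}{n-1},\qquad x_i=e^{ih}\quad(0\le i<n),$$
where $i$ is an integer index. On $n\times n$ arrays, let $H$ and $V$ multiply the entry $(i,j)$ by $x_i$ and $x_j$, respectively. These matrices commute. For $b_{ij}=2\sqrt{x_ix_j}$ the solution is the positive definite array
$$u_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\operatorname{sech}\frac{(i-j)h}2 .$$

By induction, the elements of $U_m$ have entries $b_{ij}P(x_i,x_j)/(P_1(x_i)P_2(x_j))$. Here $P_1,P_2$ are the products of the linear factors inverted so far, and the polynomial $P$ has degree at most $m$ in each variable. Hence $\operatorname{rank}\hat u\le m+1=n/2$.

Cauchy's determinant formula gives
$$(u^{-1})_{ii}=\prod_{j\ne i}\coth^2\frac{|i-j|h}{2}\le\exp\Big(\frac4h\int_0^\infty\log\coth\frac x2\,dx\Big)=e^{\pi^2/h}.$$
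The $n/2$ smallest eigenvalues of $u$ therefore have harmonic mean, and hence quadratic mean, at least $e^{-\pi^2/h}/2$. The squared Frobenius norm of $u$ is at most $n(1+4/h)\le ne^{4/h}$. By the Eckart–Young theorem,
$$\|u-\hat u\|\ge\tfrac13e^{-12/h}\|u\|,$$
which gives (2.1).

Now suppose that $\log\kappa<\Psi/2$. We use the chain construction of [1], scaled to fit the commutator bound. Put $K=\min\{\kappa-1,\delta^{1/2}\}$, so that $K^{1/2}\ge c\Psi$. Index the coordinate vectors $e_j$ modulo a large even $n$. Let $P$ and $Q$ be the orthogonal projections onto the spans of the vectors $e_{2j}-e_{2j+1}$ and $e_{2j-1}-e_{2j}$, respectively. Set
$$H=1+KP,\qquad V=1+KQ,\qquad b=e_0.$$
We have $\|PQ-QP\|\le\frac12$ and $PQ+QP=(P+Q)^2-(P+Q)\ge-\frac14$. Thus the pair belongs to $\mathcal K^+(\delta)$.

Every element of $U_m$ is supported on the indices $|j|\le m$. The solution has entries proportional to $\tau^j+\tau^{n-j}$, $0\le j<n$, where $0<\tau<1$ and $\tau+\tau^{-1}=2+4/K$. As $n\to\infty$, the fraction of $\|u\|^2$ outside this support tends to $2\tau^{2m+2}/(1+\tau^2)$. For large $n$ the relative error is therefore at least $\tau^{m+1}$. Since
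$$\log(1/\tau)=2\operatorname{arsinh}K^{-1/2}\le2K^{-1/2},$$
we again obtain (2.1). $\square$

**COROLLARY 2.2.** *For every cycle of $m$ halfsteps with parameters in $\mathbb C\setminus[-\beta,-\alpha]$, there is a pair in $\mathcal K^+(\delta)$ of order at most two with $\rho(T)\ge e^{-Cm/\Psi}$.*

*Proof.* These pairs form a compact set on which $T$ is continuous. If $\rho_0$ exceeds the maximum of $\rho(T)$ there, Cauchy's integral formula gives $\|T^k\|=O(\rho_0^k)$ uniformly on this set.

Both examples above are orthogonal direct sums of such pairs. For the second, this is the standard decomposition of two orthogonal projections. Apply (2.1) with $2mk$ operations and let $k\to\infty$. $\square$

## 3. ADI parameters of optimal order.

For an integer $N\ge1$ put
$$p=\alpha N,\qquad q=\alpha N^3,\qquad t_j=4^j\alpha N^4\quad(0\le j\le J),$$
where $J\ge0$ is the first index with $t_J\ge\beta$. Our cycle consists of $N$ repetitions of the block
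$$\mathsf V[q],\ \mathsf H[p],\ \mathsf H[q],\ \mathsf V[p],\tag{3.1}$$
performed from left to right, followed by
$$\mathsf H[t_0],\ \mathsf V[t_0],\ \dots,\ \mathsf H[t_J],\ \mathsf V[t_J].\tag{3.2}$$

**THEOREM 3.1.** *There are absolute constants $\varepsilon>0$ and $\theta<1$ such that, if $\delta\le\varepsilon\alpha^2N^4$, this cycle satisfies*
$$\|T^k\|\le2\kappa^3\theta^k,\qquad k=1,2,\dots,$$
*for every pair in $\mathcal K^+(\delta)$. In particular, for every $\delta\ge0$ there is a cycle of $O(\Psi)$ halfsteps with $\rho(T)\le\theta$ throughout $\mathcal K^+(\delta)$.*

For commuting matrices and $\alpha=1$, the block (3.1) damps eigenvalues in $[1,N^4]$ by a factor $1-c/N$, and (3.2) treats the larger ones. Without commutativity, rearranging the factors of one block causes an error of order $\delta/(pq)$. This may be as large as $\varepsilon$, far more than the gain $c/N$. We therefore treat the block by an exact identity and use perturbation arguments only for (3.2).

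Put
$$D=pq+\tfrac12(HV+VH),\qquad \tilde H=qH+pV-\tfrac12\Gamma,\qquad \tilde V=qV+pH+\tfrac12\Gamma.$$
For a positive definite matrix $B$, write $\|z\|_B=\langle Bz,z\rangle^{1/2}$, and let $\|\cdot\|_*=\|\cdot\|_{D^{-1}}$. We use the same symbols for the induced matrix norms. The norms $\|\cdot\|_D$ and $\|\cdot\|_*$ are dual, so $\|G\|_*=\|G^*\|_D$.

Let $e_k$ now denote the error after $2k$ halfsteps of the repeated block. Define
$$L_k=\begin{cases}\tilde V,&k\text{ even},\\ \tilde H,&k\text{ odd},\end{cases}\qquad w_k=(D+L_k)e_k,\qquad a_k=(\operatorname{Re}\langle L_ke_k,e_k\rangle)^{1/2}.$$
The skew-Hermitian matrix $\Gamma$ does not contribute to $a_k$.

**LEMMA 3.2.** *For arbitrary $p,q>0$ with $D>0$,*
$$w_{k+1}=(D-L_k)e_k,\qquad \|w_k\|_*^2-\|w_{k+1}\|_*^2=4a_k^2.\tag{3.3}$$
*Hence the block (3.1) has spectral radius less than one for every positive definite pair with $HV+VH>-2pq$.*

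*Proof.* Direct multiplication gives
$$\begin{aligned}D+\tilde H&=(V+q)(H+p),&\qquad D-\tilde V&=(p-V)(q-H),\\ D+\tilde V&=(H+q)(V+p),& D-\tilde H&=(p-H)(q-V).\end{aligned}\tag{3.4}$$
The halfsteps $\mathsf V[q],\mathsf H[p]$ multiply the error by
$$(H+p)^{-1}(p-V)(V+q)^{-1}(q-H)=(D+\tilde H)^{-1}(D-\tilde V).$$
Likewise $\mathsf H[q],\mathsf V[p]$ multiply it by $(D+\tilde V)^{-1}(D-\tilde H)$. This proves the first identity. The second follows by expanding the squares. $\square$

The block is thus one ADI step for $\tilde H+\tilde V=(p+q)A$ with the matrix $D$ in place of a scalar parameter. Matrix parameters and the associated convergence argument go back to Wachspress and Habetler [10]. The point of the order (3.1) is that $D$ is Hermitian, while the commutator enters only the skew-Hermitian parts of $\tilde H$ and $\tilde V$.

For the next three lemmas let
$$\alpha=1,\qquad \Lambda=pq=N^4,\qquad \delta\le\varepsilon\Lambda,\qquad \varepsilon\le\tfrac12,$$
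and let the pair belong to $\mathcal K^+(\delta)$. Then $D\ge\frac34\Lambda$. The implied constants do not depend on $\varepsilon$. For $t>0$ put
$$R_t=t(V+t)^{-1},\qquad Q_t=1-R_t,\qquad S_t=R_t-Q_t.$$
A prime denotes the same function of $H$.

**LEMMA 3.3.** *The following estimates hold for all $z$ and $t,t'>0$, and also with $H$ and $V$ interchanged:*
$$\|z\|\lesssim\Lambda^{-1/2}\|z\|_D,\quad \|Vz\|\le2\|Dz\|,\quad \|z\|_V\lesssim\|z\|_D,\quad \|Q_tz\|\le t^{-1/2}\|z\|_V,\tag{3.5}$$
$$\|R_tz\|_D+\|Q_tz\|_D+t^{1/2}\|Q_tz\|_H\lesssim\|z\|_D,\tag{3.6}$$
$$\|S_t\|_D\le1+C\varepsilon(\Lambda/t)^{1/2},\tag{3.7}$$
$$\|(V+t)^{-1}(H+t')^{-1}z\|_D\le2(tt')^{-1/2}\|z\|\qquad\text{if }tt'\ge\Lambda.\tag{3.8}$$

*Proof.* Since $H\ge1$ and $HV=D-\Lambda+\Gamma/2$, we have $\|Vz\|\le\|HVz\|\le2\|Dz\|$. Monotonicity of the matrix square root gives $V\le2D$. The other parts of (3.5) follow from $D\ge\frac34\Lambda$ and $Q_t^2\le V/t$.

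From $D=\Lambda+HV-\Gamma/2$ and $VR_t=tQ_t$ we obtain
$$\operatorname{Re}\langle DR_tz,Q_tz\rangle\ge t\|Q_tz\|_H^2-\tfrac12\delta\|z\|\|Q_tz\|.$$
By (3.5), the subtracted term is at most $C\varepsilon\min\{1,(\Lambda/t)^{1/2}\}\|z\|_D^2$. Expanding $\|R_tz\pm Q_tz\|_D^2$ proves (3.6) and (3.7).

Finally, let $x=(V+t)^{-1}(H+t')^{-1}z$ and $y=H(V+t)x$. Then $\|x\|\le\|z\|/(tt')$ and $\|y\|\le\|z\|$. The equation $(V+t)Hx=y-\Gamma x$ gives $t\|Hx\|\le2\|z\|$. Hence $\|HVx\|=\|y-tHx\|\le3\|z\|$. Now (3.8) follows from $\|x\|_D^2=\Lambda\|x\|^2+\operatorname{Re}\langle HVx,x\rangle$. $\square$

We next show that if the $N$ blocks achieve little, the remaining error belongs mostly to large eigenvalues of $V$.

**LEMMA 3.4.** *Let $\|w_0\|_*=1$ and $\Delta=1-\|w_{2N}\|_*^2$. Then*
$$\|R_\Lambda w_{2N}\|_*^2\lesssim\Delta^{1/2}+\varepsilon.$$

*Proof.* We first show that, for odd $k$,
$$\|R_\Lambda w_k\|_*+\|R'_\Lambda w_k\|_*\lesssim N^{1/2}(a_{k-1}+a_k).\tag{3.9}$$
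Let $\|z\|_D=1$ and $s=N^2$. Write $R_\Lambda z=z_1+z_2$, where
$$z_1=Q_sz-Q_\Lambda z,\qquad z_2=R_sz.$$
Then $Vz_1=\Lambda Q_\Lambda z-sQ_sz$ and $Vz_2=sQ_sz$. Lemma 3.3 and the inequality $VR_s^2\le s$ give
$$\begin{aligned}\|z_1\|&\lesssim N^{-2},&\|Vz_1\|_H&\lesssim N^2,&\|z_1\|_H&\lesssim N^{-1},&\|z_1\|_V&\lesssim1,\\ \|z_2\|&\lesssim N^{-2},&\|Vz_2\|_H&\lesssim N,&\|z_2\|_V&\lesssim N^{-1},&\|z_2\|_H&\lesssim1.\end{aligned}$$

Put $x=e_k$ and $y=e_{k-1}$. By the definition of $a_k$,
$$\begin{aligned}\|x\|&\le\|x\|_H\le N^{-3/2}a_k,&\|x\|_V&\le N^{-1/2}a_k,\\ \|y\|&\le\|y\|_V\le N^{-3/2}a_{k-1},&\|y\|_H&\le N^{-1/2}a_{k-1}.\end{aligned}$$
By (3.3) and (3.4),
$$w_k=(\Lambda+VH+qH+pV)x=(\Lambda+VH-qV-pH)y.$$
Test the first expression against $z_1$ and the second against $z_2$:
$$\begin{aligned}|\langle w_k,z_1\rangle|&\le N^4\|x\|\|z_1\|+\|x\|_H\|Vz_1\|_H+N^3\|x\|_H\|z_1\|_H+N\|x\|_V\|z_1\|_V,\\ |\langle w_k,z_2\rangle|&\le N^4\|y\|\|z_2\|+\|y\|_H\|Vz_2\|_H+N^3\|y\|_V\|z_2\|_V+N\|y\|_H\|z_2\|_H.\end{aligned}$$
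Each term in the first line is $O(N^{1/2}a_k)$, and each term in the second is $O(N^{1/2}a_{k-1})$. Duality gives the bound for $R_\Lambda w_k$.

For $R'_\Lambda w_k$, interchange $H$ with $V$ and $x$ with $y$. Replacing $VH$ by $HV-\Gamma$ at most doubles the first term in each line. This proves (3.9).

Next we show that $Ww_k$ changes slowly, where $W=Q'_\Lambda Q_\Lambda$. Let $\|z\|_D=1$, $z'=Q'_\Lambda z$, and $\zeta=W^*z=Q_\Lambda z'$. By (3.6), $\|z'\|_D\lesssim1$ and $\|z'\|_V\lesssim N^{-2}$. Hence, by (3.5) and (3.6),
$$\|\zeta\|_V\le\|z'\|_V\lesssim N^{-2},\qquad \|\zeta\|_H\lesssim N^{-2},\qquad \|\zeta\|\lesssim N^{-4}.$$
For either parity of $k$, the Cauchy–Schwarz inequality for the Hermitian part of $L_k$ now gives
$$|\langle L_ke_k,\zeta\rangle|\le a_kq^{1/2}(\|\zeta\|_H+\|\zeta\|_V)+\delta\|e_k\|\|\zeta\|\lesssim N^{-1/2}a_k.$$
Since $w_k-w_{k+1}=2L_ke_k$, it follows that
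$$\|W(w_k-w_{k+1})\|_*\lesssim N^{-1/2}a_k.\tag{3.10}$$

By (3.3), $4\sum_{j<2N}a_j^2=\Delta$. Choose an odd $k<2N$ with $a_{k-1}^2+a_k^2\le\Delta/(4N)$. As $1-W=R'_\Lambda+Q'_\Lambda R_\Lambda$, estimates (3.6) and (3.9) give
$$\|(1-W)w_k\|_*\lesssim\Delta^{1/2}.$$
Summing (3.10) and using the Cauchy–Schwarz inequality gives $\|W(w_k-w_{2N})\|_*\lesssim\Delta^{1/2}$. Since $\|w_k\|_*^2\ge1-\Delta$, we conclude that
$$\|Ww_{2N}\|_*\ge1-C\Delta^{1/2}.$$

By (3.7), $Q'_\Lambda=(1-S'_\Lambda)/2$ has $*$-norm at most $1+C\varepsilon$. Therefore
$$\|Q_\Lambda w_{2N}\|_*^2\ge1-C(\Delta^{1/2}+\varepsilon).$$
On the other hand, the parallelogram law and (3.7) give
$$\|R_\Lambda w_{2N}\|_*^2+\|Q_\Lambda w_{2N}\|_*^2=\tfrac12\big(\|w_{2N}\|_*^2+\|S_\Lambda w_{2N}\|_*^2\big)\le1+C\varepsilon.$$
Subtraction proves the lemma. $\square$

It remains to study (3.2) in the same norm. Let $\Theta$ be its error matrix, and put
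$$M=D+\tilde V=(H+q)(V+p),\qquad f(x)=\prod_{j=0}^J\frac{t_j-x}{t_j+x}.$$

**LEMMA 3.5.** *The matrices $f(H)$ and $f(V)$ have $*$-norm at most $1+C\varepsilon$, and*
$$\|M\Theta M^{-1}-f(H)f(V)\|_*\lesssim\varepsilon,\qquad \|f(V)Q_\Lambda\|_*\le\tfrac12+C\varepsilon.\tag{3.11}$$

*Proof.* The first assertion follows from (3.7), because $(\Lambda/t_j)^{1/2}=2^{-j}$.

For $t,t'\ge\Lambda$ let $Y=(V+t)^{-1}(H+t')^{-1}$. Then
$$[(H+t')^{-1},(V+t)^{-1}]=(Y^{-1}-\Gamma)^{-1}-Y=Y\hat\Gamma Y,\tag{3.12}$$
where $\hat\Gamma=\Gamma(1-Y\Gamma)^{-1}$ has norm at most $2\delta$. By (3.5) and (3.8),
$$\|[S'_{t_i},S_{t_j}]\|_D\lesssim\delta(\Lambda t_it_j)^{-1/2}\le\varepsilon2^{-i-j}.\tag{3.13}$$

The step $\mathsf H[t],\mathsf V[t]$ has error matrix $T_t=(V+t)^{-1}S'_t(t-V)$. Put
$$F_t=(MT_tM^{-1})^*,\qquad G=(V+t)^{-1}(V+p)=1-(t-p)(V+t)^{-1}.$$
Then
$$F_t=(H+q)^{-1}S_t(H+q)S'_t+(H+q)^{-1}(V+p)^{-1}(t-V)[S'_t,G](H+q).\tag{3.14}$$
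Let $t\ge\Lambda$. The first term differs from $S_tS'_t$ by
$$2t(H+q)^{-1}(V+t)^{-1}\Gamma(V+t)^{-1}S'_t.$$
By (3.5) and (3.8), this has $D$-norm $O(\delta(\Lambda t)^{-1/2})$.

For the second term, (3.12) gives
$$(t-V)[S'_t,G](H+q)=-2t(t-p)S_t(H+t)^{-1}\hat\Gamma(V+t)^{-1}(H+t)^{-1}(H+q).$$
This matrix maps $z$ to a vector of Euclidean norm at most
$$4\delta\big(\|Q'_tz\|+(q/t)\|z\|\big)\lesssim\delta t^{-1/2}\|z\|_D,$$
by (3.5) and $q\le\Lambda\le t$. By (3.8), the second term of (3.14) also has $D$-norm $O(\delta(\Lambda t)^{-1/2})$. Thus
$$\|F_{t_j}-S_{t_j}S'_{t_j}\|_D\lesssim\varepsilon2^{-j}.\tag{3.15}$$

In $(M\Theta M^{-1})^*=F_{t_0}\cdots F_{t_J}$, replace the factors one at a time using (3.15). Then move all functions of $V$ to the left using (3.13). By (3.7) and (3.15), all intermediate products have uniformly bounded $D$-norms. The errors sum to $O(\varepsilon)$, which proves the first part of (3.11).

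Finally, let $Z=f(V)Q_\Lambda$. Since $|f|\le\frac13$ on $[\Lambda,t_J]$ and $x/(x+\Lambda)\le\frac12$ for $0<x\le\Lambda$, we have $\|Z\|\le\frac12$. The product rule for commutators gives
$$\|[H,Z]\|\le\delta/\Lambda+\sum_j2\delta/t_j\le4\varepsilon.$$
From $[D,Z]=[H,Z]V-\frac12[\Gamma,Z]$ and (3.5), we get $\|DZD^{-1}-Z\|\lesssim\varepsilon$. As $Z$ is Hermitian,
$$\|Z\|_*^2=\rho(DZD^{-1}Z)\le\tfrac12\big(\tfrac12+C\varepsilon\big).\qquad\square$$

*Proof of Theorem 3.1.* Normalize the initial error by $\|Me_0\|_*=\|w_0\|_*=1$. We have $MTe_0=M\Theta M^{-1}w_{2N}$. Lemma 3.5 gives
$$\|MTe_0\|_*\le(1+C\varepsilon)(1-\Delta)^{1/2}.$$
Splitting $w_{2N}=Q_\Lambda w_{2N}+R_\Lambda w_{2N}$ and using Lemmas 3.4 and 3.5 gives
$$\|MTe_0\|_*\le\tfrac12+C(\Delta^{1/2}+\varepsilon)^{1/2}.$$

Choose $\Delta_0>0$ such that the second bound is at most $\frac34$ whenever $\Delta,\varepsilon\le\Delta_0$. Then fix $\varepsilon\le\min\{\Delta_0,\frac12\}$ such that $(1+C\varepsilon)(1-\Delta_0)^{1/2}<1$. We obtain
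$$\|MTM^{-1}\|_*\le\theta<1$$
with an absolute $\theta$. The spectral condition numbers of $M$ and $D^{1/2}$ are at most $\kappa^2$ and $2\kappa$. This proves the bound for $\|T^k\|$.

For the last assertion we may assume $\delta\le2\beta^2$, since the class does not grow beyond this value. With the smallest admissible $N$, the length $4N+2J+2$ is $O(\Psi)$. $\square$

The cycle can be put into the strictly alternating form used in [8]. Insert $\mathsf H[t]$ before each block and $\mathsf V[t]$ in its middle. Each inserted error matrix differs from the identity by at most $2\beta/t$. For sufficiently large $t$ this gives $l=3N+J+1$ ordinary ADI steps with $\rho(T)\le(1+\theta)/2$ on the whole class.

The additional condition in $\mathcal K^+(\delta)$ costs very little.

**COROLLARY 3.6.** *Let $\lambda=\log(2+\log\kappa)$. Then $\mathcal K(\delta)\subseteq\mathcal K^+(C\lambda\delta)$. Hence there is a cycle of $O(\lambda^{1/4}\Psi)$ halfsteps with $\rho(T)\le\theta$ throughout $\mathcal K(\delta)$.*

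*Proof.* We use the standard Fourier estimate for Schur multipliers. Diagonalize $V$, with eigenvalues $e^{\xi_j}$, where $0\le\xi_j\le L=\log\kappa$. The matrix
$$X=HV+VH-2V^{1/2}HV^{1/2}$$
has entries $X_{jk}=\Gamma_{jk}\tanh((\xi_k-\xi_j)/4)$.

Let $\chi$ be the continuous function that equals one on $[-L,L]$, vanishes outside $[-2L,2L]$, and is linear in between. Put $g(\xi)=\chi(\xi)\tanh(\xi/4)$. Then $\|g\|_{L^1}\le4L$, and the total variations of $g$ and $g'$ are bounded by an absolute constant. Hence $g(\xi)=\int\hat g(\tau)e^{\mathrm i\tau\xi}d\tau$ with
$$|\hat g(\tau)|\lesssim\min\{L,|\tau|^{-1},\tau^{-2}\}.$$
It follows that $X=\int\hat g(\tau)V^{-\mathrm i\tau}\Gamma V^{\mathrm i\tau}d\tau$ has norm $O(\lambda\delta)$. Since $HV+VH\ge X$, the assertion follows. $\square$

## 4. Chebyshev acceleration.

If linear combinations are allowed, the commutator bound alone suffices. We use an additive multilevel preconditioner in the spirit of Bramble, Pasciak and Xu [4]. Its levels are ADI factorizations, and a Chebyshev iteration serves as the coarse solver.

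**THEOREM 4.1.** *There is a stationary linear iteration, with coefficients depending only on $\alpha,\beta,\delta$, that uses $O(\Psi)$ operations per step and reduces the $A$-norm of the error by an absolute factor less than one for every pair in $\mathcal K(\delta)$.*

*Proof.* Assume again that $\delta\le2\beta^2$, and put $s=\max\{1,\delta^{1/2}\}$. For $t\ge s$ let $P_t=t^2(V+t)^{-1}(H+t)^{-1}$. We claim that
$$\tfrac1{25}(1+A/t)^{-4}\le P_tP_t^*\le9(1+A/t)^{-2}.\tag{4.1}$$

Commuting $H$ past $(V+t)^{-1}$ gives $\|HP_t\|\le t+\delta/t\le2t$. Also $\|(V+t)P_t\|\le t$. Hence $\|(A+t)P_t\|\le3t$, which is the upper bound.

For the lower bound let $R=(A+t)^{-1}$. The representation
$$R^{1/2}=\frac1\pi\int_0^\infty(A+t+x)^{-1}x^{-1/2}dx$$
gives $\|[H,R^{1/2}]\|\le\delta/(2t^{3/2})$. Since $0\le H\le A$,
$$\|HR\|\le\|R^{1/2}HR^{1/2}\|+\|[H,R^{1/2}]R^{1/2}\|\le\tfrac32.$$
The same bound holds for $VR$. Consequently
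$$(H+t)(V+t)R^2=(HR)(VR)+HR\,\Gamma R^2+tR$$
has norm at most $5$. Thus $t^2R^2=P_tG$ with $\|G\|\le5$, and (4.1) follows.

The matrix $A_0=1+P_s^*AP_s$ has spectrum in $[1,1+3s]$. Chebyshev polynomials provide a real polynomial $g$ of degree $O(s^{1/2})$ with $\frac12\le xg(x)\le\frac32$ on this interval. Therefore $B_0=P_sg(A_0)P_s^*$ lies between $\frac12$ and $\frac32$ times
$$P_sA_0^{-1}P_s^*=\big(A+(P_sP_s^*)^{-1}\big)^{-1}.$$
By (4.1),
$$\tfrac12\big(A+25(1+A/s)^4\big)^{-1}\le B_0\le\tfrac32A^{-1}.\tag{4.2}$$

Let $s_j=4^js$, with $j$ running from zero to the first index for which $s_j\ge2\beta$, and put
$$B=B_0+\sum_js_j^{-1}P_{s_j}P_{s_j}^*.$$
By (4.1) and (4.2), $B$ is bounded on both sides by functions of $A$. We evaluate these functions at an eigenvalue $x\in[2,2\beta]$ of $A$.

The upper function is $O(1/x)$, because $\sum_js_j/(s_j+x)^2\lesssim1/x$. The lower function is at least $c/x$. For $x\le s$ this follows from (4.2), and for $x>s$ from the term with $x\le s_j<4x$. Thus
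$$cA^{-1}\le B\le CA^{-1}.$$
The step $u\mapsto u+C^{-1}B(b-Au)$ reduces the $A$-norm of the error by the factor $1-c/C$. It costs $O(s^{1/2}+\log\kappa)=O(\Psi)$ operations. $\square$

In particular, $O(\Psi\log(\kappa/\eta))$ operations give a relative Euclidean error $\eta<1$ on $\mathcal K(\delta)$. Theorem 2.1 shows that at least $c\Psi\log(c/\eta)$ are necessary in the worst case.

## 5. The order of the halfsteps.

For commuting matrices, the block (3.1) and the customary cycle
$$\mathsf H[p],\ \mathsf V[p],\ \mathsf H[q],\ \mathsf V[q]\tag{5.1}$$
have the same error matrix. Both correspond to
$$r(z)=\frac{(z-p)(z-q)}{(z+p)(z+q)},$$
a function of the degree-two form optimized in [8, §4]. For $E=[\alpha,\beta]$ and $F=-E$ the quotient in (1.3) is less than one. Nevertheless, (5.1) can diverge under the hypotheses of Theorem 3.1, however small $\varepsilon$ is.

*Example.* Let $0<\varepsilon\le\frac12$, $p=N$ and $q=N^3$. Choose $\vartheta\in(0,\pi/2)$ with $4\cos\vartheta=\varepsilon$. Let $P$ and $Q$ be the orthogonal projections onto $(\sin\vartheta,\cos\vartheta)^T$ and $(0,1)^T$, and put
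$$H=1+2N^2P,\qquad V=1+2N^2Q.$$
Since $\|PQ-QP\|\le\cos\vartheta$ and $PQ+QP\ge-\cos\vartheta$, the pair belongs to $\mathcal K^+(\varepsilon N^4)$ with $\alpha=1$ and $\beta=1+2N^2$.

As $N\to\infty$,
$$(V+p)T_p(V+p)^{-1}=S'_pS_p\longrightarrow(1-2P)(1-2Q)=\begin{pmatrix}\cos2\vartheta&\sin2\vartheta\\-\sin2\vartheta&\cos2\vartheta\end{pmatrix}.$$
Moreover $T_q=1-2A/q+O(N^{-2})$, and the ratio of the diagonal entries of $V+p$ is asymptotic to $2N$. Hence
$$(V+p)T_q(V+p)^{-1}\longrightarrow\begin{pmatrix}1&0\\-4\sin2\vartheta&1\end{pmatrix}.$$
It follows that
$$\operatorname{tr}(T_qT_p)\longrightarrow2\cos2\vartheta-4\sin^22\vartheta=-2-4\cos^2\vartheta\,(4\sin^2\vartheta-1)<-2.$$
Thus (5.1) diverges for large $N$, whereas (3.1) converges by Lemma 3.2.

Two questions remain open. We do not know whether plain ADI cycles can avoid the factor $\lambda^{1/4}$ of Corollary 3.6. Also, our upper bounds require Hermitian matrices, and for rectangles of positive height we have proved only the lower bound.

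## REFERENCES

[1] Y. ARJEVANI AND O. SHAMIR, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems 28, 2015; arXiv:1506.01900.

[2] B. BECKERMANN AND A. TOWNSEND, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[3] G. BIRKHOFF, R. S. VARGA, AND D. YOUNG, *Alternating direction implicit methods*, in Advances in Computers, Vol. 3, Academic Press, New York, 1962, pp. 189–273.

[4] J. H. BRAMBLE, J. E. PASCIAK, AND J. XU, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[5] I. KACHKOVSKIY AND YU. SAFAROV, *Distance to normal elements in C\*-algebras of real rank zero*, J. Amer. Math. Soc., 29 (2016), pp. 61–80.

[6] C. PEARCY, *On convergence of alternating direction procedures*, Numer. Math., 4 (1962), pp. 172–176.

[7] D. RUBIN, A. TOWNSEND, AND H. WILBER, *Bounding Zolotarev numbers using Faber rational functions*, Constr. Approx., 56 (2022), pp. 207–232.

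[8] G. STARKE, *Optimal alternating direction implicit parameters for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 28 (1991), pp. 1431–1445.

[9] L. N. TREFETHEN AND H. D. WILBER, *Computation of Zolotarev rational functions*, arXiv:2408.14092, 2024.

[10] E. L. WACHSPRESS AND G. J. HABETLER, *An alternating-direction-implicit iteration technique*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 403–424.

[11] O. B. WIDLUND, *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., 20 (1966), pp. 500–515.
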